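\documentclass{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{remark}{Remark}

\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\PP{\mathbb P}
\newcommand\WW{\mathbb W}
\newcommand\cM{\mathcal M}
\newcommand\cL{\mathcal L}

\title{Optimal payment calendars in continuous-time contracting with quadratic effort cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how a principal should choose the deterministic dates on which she pays an agent in a Brownian moral hazard model. The agent discounts the future and has limited liability and a quadratic cost of effort. His utility belongs to a class containing $\xi^{1/\gamma}$, $1<\gamma\le2$. We describe a payment calendar by a measure of fixed total mass on the contracting period, so that lump sums and flows can be compared. We prove that every optimal calendar is absolutely continuous between the initial and terminal dates. Optimal pay thus consists of at most a signing bonus, a salary and a terminal bonus. If the participation constraint is slack, pay starts after a waiting period and there is always a terminal bonus. For power utility, we find the exact reservation utility from which everything is paid up front. With $N$ payments of equal weight, optimal interior dates are distinct. At fixed total mass, the best such schedule is within $o(1/N)$ of the optimum, whereas for zero reservation utility equal spacing remains suboptimal in the limit.
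\end{abstract}

\section{Introduction}

A principal who hires an agent decides how much to pay him and when. The second decision involves a trade-off: a late payment can be based on more information, but an impatient agent values it less. Continuous-time models usually settle this by assumption, allowing a terminal lump sum, a flow of salary, or both. This paper asks which form of compensation appears when the principal may choose any deterministic payment calendar.

The continuous-time theory begins with Holmstr\"om and Milgrom \cite{HM87}, who consider one terminal payment. Cvitani\'c, Wan and Zhang \cite{CWZ09} solve the terminal payment problem for separable utility and quadratic effort cost. Sannikov \cite{San08} introduces a model with flow payments, analyzed further in \cite{PT24}, and \cite{CPT18} gives a general reduction to stochastic control. Later work obtains randomized optimal contracts \cite{KP23}, a classical solution for a terminal payment under exponential utility and limited liability \cite{BDV26}, and backward SDE formulas for risk neutral and exponential agents \cite{HT26}. Sung, Zhang and Zhu \cite{SZZ26} combine an initial lump sum, continuous payments and a terminal lump sum in a model with private consumption. In all these papers the form of the compensation is an input.

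Less is known about timing. Rogerson \cite{Rog85} describes optimal wages on a given sequence of dates, and Sadzik and Stacchetti \cite{SS15} let the length of the periods tend to zero. Hoffmann, Inderst and Opp \cite{HIO21} determine optimal payout dates when the agent acts only once. Closest to us are Alonso Alvarez, Bayraktar, Ekren and Huang \cite{ABEH24}, who pose the problem of schedule design under continuous effort. For given dates they characterize the principal's value as a viscosity solution, and they compare schedules numerically. Their experiments favor late payments to a patient agent and early payments to an impatient agent with a high reservation utility. The sequel \cite{AEH25} treats finitely many bonuses at discretionary times. To our knowledge, no theorem describes the optimal deterministic dates.

We work in the benchmark model of \cite{ABEH24}, with a risk neutral principal who does not discount and a quadratic effort cost. The utility satisfies Assumption \ref{ass}, which covers $\xi^{1/\gamma}$ for $1<\gamma\le2$ and hence the square root used in their experiments. A calendar is a measure $\mu$ of fixed mass on $[0,T]$. Our contributions are as follows.

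First, in Section \ref{sec.pa} we construct the unique optimal contract for every calendar and compute the marginal value $G_\mu(t)$ of a payment date $t$. The central estimate is
\[
G_\mu''\ \ge\ \kappa\mu-\ell(t)\,dt\qquad\text{away from }t=0,
\]
with $\kappa>0$ and $\ell\in L^2$. A lump sum therefore creates a convex kink in the marginal value, exactly at its own date.

Second, in Section \ref{sec.opt} we deduce our main result: \emph{every optimal calendar consists of an atom at $0$, an absolutely continuous part and an atom at $T$}, some of which may vanish. In this model the customary package of signing bonus, salary and terminal bonus is thus a consequence of optimality. We also give conditions for the components to occur. A slack participation constraint forces a waiting period and a terminal bonus. A sufficiently patient agent is paid only at $T$. For an impatient agent and a long horizon, with mass equal to the horizon, the salary carries a fraction of the mass bounded away from zero. For power utility, everything is paid at time $0$ if and only if the reservation utility reaches an explicit threshold.

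Third, in Section \ref{sec.finite} we return to $N$ lump sums of equal weight. Optimal interior dates are distinct. At fixed total mass they obey a separation estimate uniform in $N$, and they achieve the overall optimum up to $o(1/N)$. Equally spaced payments converge to the flow model, with a $1/N$ correction that we identify. For zero reservation utility this limit is suboptimal, and doubling a high payment frequency lowers the principal's value.

Using a Lagrange multiplier as the state variable is a known idea \cite{MM19,MZ15}, and its martingale property is the inverse Euler equation of \cite{Rog85}. An equation for the optimal effort also appears in \cite{BDV26}. The strategy of studying an optimal measure by differentiating its first variation along a diffusion comes from work on Parisi measures \cite{AC15,JT17}. The main work here is to obtain estimates that depend on the calendar only through its mass. All proofs are in the Appendix.

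\section{Set up}\label{sec.setup}

Fix a horizon $T>0$, a mass $m>0$, a discount rate $k\ge0$ and a reservation utility $R\ge0$. The gross output $W$ is the canonical process on $C([0,T],\RR)$, with Wiener measure $\WW$ and the augmented filtration. An \emph{effort} is a bounded predictable process $\alpha$. It induces the probability
\[
\frac{d\PP^\alpha}{d\WW}=\exp\Big(\int_0^T\alpha_t\,dW_t-\frac12\int_0^T\alpha_t^2\,dt\Big),
\]
under which $B^\alpha_t=W_t-\int_0^t\alpha_s\,ds$ is a Brownian motion.

A \emph{calendar} is a nonnegative measure of mass $m$ on $[0,T]$. The set $\cM$ of calendars is compact for weak convergence, and so is the set of schedules with $N$ payments,
\[
\cM_N:=\Big\{\frac mN\sum_{i=1}^N\delta_{T_i}\ :\ 0\le T_1\le\dots\le T_N\le T\Big\}.
\]
A \emph{contract} on $\mu$ is a predictable process $\xi\ge0$ such that $\int\xi\,d\mu$ has moments of all orders under $\WW$. The principal pays $\xi_t\,\mu(dt)$ and the agent enjoys $U(\xi_t)\,\mu(dt)$. A pair $(\xi,\alpha)$ is called a \emph{plan}.

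\begin{ass}\label{ass}
The utility $U:[0,\infty)\to[0,\infty)$ is continuous, strictly concave and unbounded, with $U(0)=0$ and $U(\xi)=o(\xi)$ at infinity. The function
\[
\Psi(x):=\max_{\xi\ge0}\{xU(\xi)-\xi\},\qquad x\in\RR,
\]
is smooth on $(0,\infty)$. There are $c_0>0$ and $r\ge0$ such that $\phi:=\Psi''$ satisfies
\[
0<\phi(x)\le c_0(1+x^r),\qquad x|\phi'(x)|+x^2|\phi''(x)|\le c_0\phi(x),\qquad x>0 .
\]
\end{ass}

This assumption is in force throughout. We write $p(x)$ for the maximizer defining $\Psi(x)$. The function $\Psi$ is $C^1$, vanishes on $(-\infty,0]$ and is superlinear at $+\infty$. Moreover $\Psi'=U\circ p$ and $p=x\Psi'-\Psi$. We set $\phi=0$ on $(-\infty,0]$. The main example is
\begin{equation}\label{power}
U(\xi)=\xi^{1/\gamma},\qquad 1<\gamma\le2 ,
\end{equation}
for which $p(x)=(x^+/\gamma)^q$ and $\Psi=(\gamma-1)p$, with $q=\gamma/(\gamma-1)\ge2$. The restriction $\gamma\le2$ keeps $\phi$ bounded near $0$.

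\begin{remark}\label{rem.model}
For $m=N$ and the utility \eqref{power}, the calendars in $\cM_N$ give the benchmark model of \cite[Section 4]{ABEH24}, up to integrability conventions. We allow dates to coincide or to equal $0$, and we do not require $T_N=T$. The bound $K$ imposed there on the sensitivity of the contract is slack when $K\ge1+2c_0m$, by Proposition \ref{prop.contract}. For $m=T$, the weight $T/N$ is the usual length of a period, and Lebesgue measure gives flow payments as in \cite{San08}. Whenever $N$ varies we keep $m$ fixed. With $m=N\to\infty$, splitting a payment into many simultaneous ones would make utility arbitrarily cheap, whatever the timing.
\end{remark}

\section{The principal-agent problem}\label{sec.pa}

Given $\mu\in\cM$, the objectives of the agent and of the principal are
\begin{align*}
J_a(\xi,\alpha)&:=\EE^\alpha\Big[\int_{[0,T]}e^{-kt}U(\xi_t)\,\mu(dt)-\frac12\int_0^Te^{-kt}\alpha_t^2\,dt\Big],\\
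J_p(\xi,\alpha)&:=\EE^\alpha\Big[W_T-\int_{[0,T]}\xi_t\,\mu(dt)\Big].
\end{align*}
A plan is \emph{incentive compatible} if $\alpha$ maximizes $J_a(\xi,\cdot)$. The agent's continuation utility is then nonnegative, since he can always stop working. Taking suprema over incentive compatible plans, we define the principal's value and its dual by
\[
V(\mu):=\sup\{J_p:\ J_a\ge R\},\qquad u^\mu(x):=\sup\{J_p+xJ_a\},\quad x\in\RR .
\]
Contracts are identified $\mu\otimes\WW$-a.e.\ and efforts $dt\otimes\WW$-a.e.

\begin{proposition}\label{prop.contract}
For each $\mu\in\cM$ there is a Borel function $Z^\mu:[0,T]\times\RR\to[0,1+2c_0m]$ such that $\beta^\mu(t,x):=1-xZ^\mu(t,x)$ is positive and bounded, and the following holds.
\begin{itemize}
\item[(i)] For every $x\in\RR$, the equation
\begin{equation}\label{multiplier}
d\Lambda_t=-k\Lambda_t\,dt+\beta^\mu(t,\Lambda_t)\big(dW_t-Z^\mu(t,\Lambda_t)\,dt\big),\qquad\Lambda_0=x,
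\end{equation}
has a unique strong solution. The plan $\xi_t=p(\Lambda_t)$, $\alpha_t=Z^\mu(t,\Lambda_t)$ is the only incentive compatible plan attaining $u^\mu(x)$. It gives the agent the utility $(u^\mu)'(x)$.
\item[(ii)] We have $V(\mu)=\min_{x\ge0}\{u^\mu(x)-xR\}$, with a unique minimizer $x_\mu$. The plan in (i) with $x=x_\mu$ is the unique optimal plan.
\item[(iii)] Under the optimal plan, let $G_\mu(t):=\EE^\alpha[\Psi(\Lambda_t)]$. Then $V(\mu)$, $x_\mu$ and $G_\mu\in C([0,T])$ depend continuously on $(\mu,R)$.
\end{itemize}
\end{proposition}

The number $x_\mu$ is the multiplier of the participation constraint. It vanishes when $R=0$, and whenever the optimal plan gives the agent more than $R$. The next result shows that $G_\mu(t)$ is the marginal value of the date $t$. Put $d(\mu,\nu):=\sup_t|\mu([0,t])-\nu([0,t])|$.

\begin{proposition}\label{prop.derivative}
Let $\mu\in\cM$. Then $G_\mu$ is Lipschitz and, as $d(\mu,\nu)\to0$ with $\nu\in\cM$,
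\[
V(\nu)=V(\mu)+\int G_\mu\,d(\nu-\mu)+o\big(d(\mu,\nu)\big).
\]
\end{proposition}

\begin{proposition}\label{prop.key}
For every $\delta\in(0,T)$ there are $\kappa,C>0$ with the following property. For every $\mu\in\cM$ there is a function $\ell\ge0$ with $\int_\delta^T\ell^2\,dt\le C$ such that, as distributions on $(\delta,T)$,
\[
G_\mu''\ \ge\ \kappa\mu-\ell\,dt .
\]
\end{proposition}

\begin{remark}
The mechanism is easiest to see at an atom of weight $w$, where
\[
\frac1{\beta^\mu(t-,x)}=\frac1{\beta^\mu(t+,x)}+wx\phi(x).
\]
Once a lump sum has been paid, fewer payments remain to absorb the incentive risk. Each of them then reacts more strongly to output, and the value of waiting for information jumps up.
\end{remark}

\section{Optimal calendars}\label{sec.opt}

Let $V^*:=\sup_{\cM}V$. A calendar is \emph{optimal} if it attains $V^*$.

\subsection{The form of optimal compensation}

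\begin{theorem}\label{thm.main}
Under Assumption \ref{ass}, for all $T,m>0$ and $k,R\ge0$, an optimal calendar exists. Every optimal calendar has the form
\[
\mu=m_0\,\delta_0+\rho(t)\,dt+m_T\,\delta_T ,
\]
where $m_0,m_T\ge0$, $\rho\ge0$ and $\rho\in L^2(\delta,T)$ for every $\delta>0$. Moreover, $G_\mu$ equals its maximum on the support of $\mu$. For the utility \eqref{power}, the expected payment $\EE^\alpha[\xi_t]$ is therefore the same at all dates in the support.
\end{theorem}

The agent receives a signing bonus $m_0\xi_0$, a salary at rate $\rho(t)\xi_t$ and a terminal bonus $m_T\xi_T$. Any calendar with a lump sum at an intermediate date can be strictly improved. For power utility, an optimal $\mu/m$ is also the distribution over time of the agent's expected pay.

\subsection{The effect of discounting and of the reservation utility}

\begin{theorem}\label{thm.phases}
Let Assumption \ref{ass} hold.
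\begin{itemize}
\item[(i)] If $\mu$ is optimal and $x_\mu=0$, then $\mu([0,t_0])=0$ for some $t_0>0$, and $m_T>0$. Given $T,m,k$, there is $R_0>0$ such that this applies to every optimal calendar when $R\le R_0$.
\item[(ii)] Given $T,m,R$, there is $k_0>0$ such that $m\delta_T$ is the only optimal calendar when $k\le k_0$.
\item[(iii)] Fix $k>0$ and $R$, and take $m=T$. There is $c>0$ such that, for all large $T$, every optimal calendar satisfies $\int_0^T\rho\,dt\ge cT$.
\item[(iv)] Let $U$ be given by \eqref{power}, let $k>0$, and put
\[
R^*:=m\Big(\gamma\sqrt{2k(\gamma-1)}\Big)^{-1/(\gamma-1)} .
\]
The calendar $m\delta_0$ is optimal if and only if $R\ge R^*$, and it is then the only optimal calendar. Given $\varepsilon\in(0,T)$, if $R<R^*$ is close enough to $R^*$, every optimal calendar is carried by $[0,\varepsilon]$ and has $\rho\not\equiv0$.
\end{itemize}
\end{theorem}

By (i) and (iii), for $R=0$, $k>0$ and $m=T$ large, the waiting period, the salary and the terminal bonus are all present. The threshold in (iv) does not involve $T$. For square root utility it is $R^*=m/\sqrt{8k}$. Since $m\delta_0$ and $m\delta_T$ belong to $\cM_N$, each is also the best schedule with $N$ payments whenever it is optimal.

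\begin{remark}
We do not prove that the optimal calendar is unique in general, or that the salary is paid over a single interval. Power utilities with $\gamma>2$ are not covered.
\end{remark}

\section{Schedules with finitely many payments}\label{sec.finite}

\subsection{The distribution of the dates}

By Proposition \ref{prop.contract}(iii), $V$ attains its maximum on $\cM_N$.

\begin{theorem}\label{thm.dates}
Under Assumption \ref{ass}, let $\mu=\frac mN\sum_i\delta_{T_i}$ maximize $V$ on $\cM_N$. The dates in $(0,T)$ are pairwise distinct. Under the optimal plan, each such date $t$ satisfies
\[
\EE^\alpha\big[\beta^\mu(t-,\Lambda_t)\,\beta^\mu(t+,\Lambda_t)\,\phi(\Lambda_t)\big]=2k\,\EE^\alpha\big[\Lambda_t\Psi'(\Lambda_t)\big].
\]
For every $\delta\in(0,T)$ there is a constant $C$, independent of $N$ when $m$ is fixed, such that
\[
\sum_{i:\ \delta<T_i<T_{i+1}<T}\frac1{T_{i+1}-T_i}\ \le\ CN^2 .
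\]
\end{theorem}

The order $N^2$ is that of a uniform grid. The proof moves only interior dates, so the theorem also holds under the constraint $T_N=T$ of \cite{ABEH24}.

\subsection{The frequency of the payments}

Let $\bar\mu_N:=\frac mN\sum_{i=1}^N\delta_{iT/N}$ and $\bar\mu:=\frac mT\,dt$.

\begin{theorem}\label{thm.frequency}
Let Assumption \ref{ass} hold, fix $m$, and let $N\to\infty$.
\begin{itemize}
\item[(i)] We have $\max_{\cM_N}V=V^*-o(1/N)$. Every limit point of maximizers is an optimal calendar.
\item[(ii)] We have
\[
V(\bar\mu_N)=V(\bar\mu)+\frac m{2N}\big(G_{\bar\mu}(T)-G_{\bar\mu}(0)\big)+o(1/N).
\]
If $R=0$, then $V(\bar\mu)<V(\bar\mu_{2N})<V(\bar\mu_N)<V^*$ for all large $N$.
\end{itemize}
\end{theorem}

For power utility, the correction in (ii) is proportional to the growth of the expected wage over the contract. The gain from frequent payments reported in \cite{ABEH24} is computed with $m=N$, so that extra dates also add mass. At fixed mass and $R=0$ the comparison is reversed for large $N$, however impatient the agent is.

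\appendix
\section{Appendix}

The letter $I$ denotes a bounded interval of $\RR$. Unless stated otherwise, constants $c,C>0$ depend only on $T,m,R,U$, on an upper bound for $k$, and on the intervals and cutoffs in use. They never depend on the calendar or on the regularization index $n$ below.

\subsection{Preliminaries}

The first lemma is the representation of \cite{San08,CPT18}, written for a general calendar.

\begin{lemma}\label{lem.ic}
A plan is incentive compatible with $J_a=y$ if and only if
\begin{equation}\label{ic}
\int_{[0,T]}e^{-kt}U(\xi_t)\,\mu(dt)=y+\int_0^Te^{-kt}\Big(\frac12\alpha_t^2\,dt+\alpha_t\,dB^\alpha_t\Big)\quad\text{a.s.}
\end{equation}
\end{lemma}

\begin{proof}
By martingale representation under $\PP^\alpha$, every plan satisfies \eqref{ic} with $y=J_a(\xi,\alpha)$ and some $z_t\,dB_t^\alpha$ in place of $\alpha_t\,dB_t^\alpha$. Here $\int z^2dt$ has all moments. For another effort $\alpha'$,
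\[
J_a(\xi,\alpha')-y=\frac12\EE^{\alpha'}\int_0^Te^{-kt}\big[(z_t-\alpha_t)^2-(z_t-\alpha'_t)^2\big]dt .
\]
This is nonpositive if $z=\alpha$. Otherwise it is positive when $\alpha'$ is $z$ truncated at the level $\|\alpha\|_\infty+1$.
\end{proof}

We shall use equations of the form
\begin{equation}\label{sde}
d\Lambda_t=-k\Lambda_t\,dt+\sigma(t,\Lambda_t)\,dB_t,\qquad\Lambda_0=x,
\end{equation}
where $\sigma$ is Borel and
\begin{equation}\label{vol}
c(1+x^+)^{-r-1}\le\sigma(t,x)\le C,\qquad|\sigma(t,x)-\sigma(t,x')|^2\le C_I|x-x'|\quad(x,x'\in I).
\end{equation}
By the Yamada--Watanabe theorem \cite[Chapter IX]{RY99}, \eqref{sde} has a unique strong solution. All moments of $\sup_t|\Lambda_t|$ are bounded, locally uniformly in $x$. By the occupation formula, $\Lambda$ spends no time at $0$.

\begin{lemma}\label{lem.sde}
Let $\sigma$ and $\sigma_n$ satisfy \eqref{vol} with common constants.
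\begin{itemize}
\item[(i)] Given $\delta,\bar x>0$, there is $a\in(0,1)$ such that $\PP(a\le\Lambda_t\le1/a)\ge a$ whenever $0\le x\le\bar x$ and $x+t\ge\delta$.
\item[(ii)] Suppose that $x_n\to x$, that $\sigma_n(t,\cdot)\to\sigma(t,\cdot)$ locally uniformly for a.e.\ $t$, and that $\EE\int_0^T|\eta^n_t|^2dt\to0$. If
\[
d\Lambda^n_t=-k\Lambda^n_t\,dt+\big(\sigma_n(t,\Lambda^n_t)+\eta^n_t\big)dB_t,\qquad\Lambda_0^n=x_n,
\]
then $\sup_t|\Lambda^n_t-\Lambda_t|\to0$ in $L^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The moment bounds give $\EE\,\sigma(s,\Lambda_s)^2\ge c$, hence $\EE\Lambda_t^2\ge c(x^2+t)$. Since $\EE\Lambda_t^4\le C$ and $\EE\Lambda_t\ge0$, H\"older's inequality gives $\EE\Lambda_t^+\ge\frac12\EE|\Lambda_t|\ge c$. It remains to take $a$ small in
\[
\EE\Lambda_t^+\le a+a\,\EE\Lambda_t^2+\big(\EE\Lambda_t^2\ \PP(a\le\Lambda_t\le1/a)\big)^{1/2}.
\]

(ii) Take an even convex $C^2$ function $\vartheta$ with $|z|-\varepsilon\le\vartheta(z)\le|z|$ and $\vartheta''(z)\le\min(\varepsilon/|z|,C_\varepsilon)$. Let $\tau\le T$ be the first time either process leaves $I$. It\^o's formula for $\vartheta(\Lambda^n-\Lambda)$ gives
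\[
\EE|\Lambda^n_{t\wedge\tau}-\Lambda_{t\wedge\tau}|\le|x_n-x|+(1+C_IT)\varepsilon+C_\varepsilon\,\EE\int_0^\tau\big|(\sigma_n-\sigma)(s,\Lambda_s^n)+\eta^n_s\big|^2ds .
\]
Let $n\to\infty$, then $\varepsilon\to0$, then $I\uparrow\RR$. We get $\Lambda^n_t\to\Lambda_t$ in probability for each $t$. The stochastic integrands therefore converge in $L^2$, and Doob's inequality concludes.
\end{proof}

\subsection{The dual equation for smooth calendars}

Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\phi_n(x):=\chi(nx)\phi(x)$, and let $\Psi_n$ be its second primitive vanishing on $(-\infty,0]$. Then $|x\phi_n'|\le C\phi$ and $|\Psi_n'-\Psi'|\le C/n$. For $0\le\rho\in C_c^\infty((0,T))$ with integral $m$, consider
\begin{equation}\label{dual}
u_t-kxu_x+\frac12\,\frac{u_{xx}}{1+xu_{xx}}+\rho(t)\Psi_n(x)=0,\qquad u(T,\cdot)=0 .
\end{equation}
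Formally, this is the Legendre transform of the principal's HJB equation. Its advantage is that the calendar enters as a source term. We write
\[
y=u_x,\qquad A=u_{xx},\qquad Z=\frac A{1+xA},\qquad\beta=1-xZ=\frac1{1+xA},
\]
and $\cL=\partial_t-kx\partial_x+\frac12\beta^2\partial_{xx}$. Differentiating \eqref{dual}, and using $\beta^2A_t=Z_t$ and $\beta^2A_x=Z_x+Z^2$, we find
\begin{align}
0&=A_t+\tfrac12Z_{xx}-kxA_x-2kA+\rho\phi_n,\label{eqA}\\
\cL y&=ky+\tfrac12Z^2-\rho\Psi_n',\qquad\beta y_x=Z,\label{eqy}\\
\cL Z&=k(1+\beta)Z-\rho\phi_n\beta^2,\label{eqZ}\\
\cL\beta&=-k\beta(1-\beta)-\beta^2Z_x+\rho x\phi_n\beta^2.\label{eqbeta}
\end{align}

\begin{lemma}\label{lem.pde}
Equation \eqref{dual} has a smooth solution which, with $K:=1+2c_0m$, satisfies
\begin{equation}\label{bounds}
0\le Z\le\min\{K,\ C(1+x^-)^{-4}\},\qquad c(1+x^+)^{-r-1}\le\beta\le C .
\end{equation}
Moreover $y=\int_{-\infty}^xA$ and $u=\int_{-\infty}^xy$, so $u,y,A$ have polynomial growth, uniformly in $(\rho,n)$.
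\end{lemma}

\begin{proof}
With $\beta=1-xZ$, \eqref{eqZ} is a closed quasilinear equation for $Z$. As long as $\beta>0$, it is equivalent to \eqref{eqA} for $A=Z/\beta$. We first solve it on $[0,T]\times[-L,L]$, for large $L$, with zero terminal and lateral data and with $\phi_n$ multiplied by $1-\chi(3x/L)$. By the classical theory \cite[Chapter V, Section 6]{LSU68}, a smooth solution exists and continues backward from $T$ as long as $Z$ is bounded and $\beta$ is bounded away from zero. We prove \eqref{bounds} on the interval of existence, which is then all of $[0,T]$.

The maximum principle gives $Z\ge0$. At a point where $Z\ge1$, positivity of $\beta$ forces $x<1$, so $\phi_n\beta^2\le2c_0$. The maximum principle therefore gives $Z\le1+2c_0\int_t^T\rho\le K$.

On $x\le0$ the source vanishes and $1\le\beta\le K(1-x)$. Hence
\[
Ke^{(10K^2+4k)(T-t)}(1-x)^{-4}
\]
is a supersolution of \eqref{eqZ} there, with $\beta$ regarded as a given coefficient. This proves the decay of $Z$ and the upper bound on $\beta$.

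For $x\le x_1:=1/(2K)$ we have $\beta\ge1/2$ and $A\le2K$. For $x\ge x_1$ consider $\bar A=b(t)x^r$ with $b>0$, and
\[
\bar Z:=\frac{\bar A}{1+x\bar A}=\frac1x\,\frac s{1+s},\qquad s=bx^{r+1}.
\]
Since $x\partial_xs=(r+1)s$, we have $|\bar Z_{xx}|\le C_rx^{-3}$, with $C_r$ independent of $b$. Take $b(t)=C\big(1+\int_t^T(1+\rho)\big)$ with $C$ large. Then $\bar A(t,x_1)>2K$, and the right side of \eqref{eqA} is strictly negative for $(\bar A,\bar Z)$. At a last time of contact between $A$ and $\bar A$ we would have $A_x=\bar A_x$, $A_t\le\bar A_t$ and $Z_{xx}\le\bar Z_{xx}$, contradicting \eqref{eqA}. Thus $A\le\bar A$, which gives the lower bound on $\beta$.

These bounds do not depend on $L$. By interior H\"older and Schauder estimates, a subsequence converges as $L\to\infty$ to a smooth solution on $[0,T]\times\RR$. Define $y$ and $u$ as in the statement. Consider the left side of \eqref{dual}, integrated in time over $[t,T]$. It is affine in $x$ by \eqref{eqA}, and tends to $0$ as $x\to-\infty$ by \eqref{bounds}. Hence it vanishes. This proves \eqref{dual}, which in turn gives smoothness of $u$ in time.
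\end{proof}

\begin{lemma}\label{lem.energy}
For every $I$,
\begin{equation}\label{energy}
\sup_t\int_I\beta_x^2\,dx+\int_0^T\!\!\int_I\big(Z_x^2+\beta_{xx}^2\big)\,dx\,dt\le C .
\end{equation}
Consequently, $\beta$ satisfies \eqref{vol} and
\begin{gather}
\beta_t=\rho x\phi_n\beta^2+S,\qquad\|S\|_{L^2([0,T]\times I)}\le C,\label{betat}\\
\sup_{x\in I}\Big|\frac1{\beta(s,x)}-\frac1{\beta(t,x)}-x\phi_n(x)\int_s^t\rho\Big|\le C(t-s)^{1/4},\qquad s<t.\label{jump}
\end{gather}
\end{lemma}

\begin{proof}
Let $\zeta(x)$ be a smooth cutoff with compact support. Multiply \eqref{eqA} by $\zeta^2Z$ and integrate in $(t,x)$. We have $ZA_t=\partial_t\int_0^A\frac{v\,dv}{1+xv}$, and the last integral lies between $0$ and $AZ$. Also $|A_x|\le C(1+|Z_x|)$ on the support of $\zeta$, and
\[
\int\zeta^2ZZ_{xx}\,dx=-\int\zeta^2Z_x^2\,dx+\frac12\int(\zeta^2)''Z^2\,dx .
\]
Since $\int\rho=m$, we obtain $\iint\zeta^2Z_x^2\le C+C\iint\zeta^2|Z_x|$. This bounds $Z_x$ in $L^2_{\rm loc}$.

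As $\beta_x=-Z-xZ_x$, equation \eqref{eqbeta} reads
\[
\beta_t+\tfrac12\beta^2\beta_{xx}=\rho x\phi_n\beta^2+S_0,\qquad|S_0|\le C(1+|Z_x|)\ \text{ locally}.
\]
Put $\mathcal E(t)=\int\zeta^2\beta_x^2\,dx$ and multiply by $-(\zeta^2\beta_x)_x$. In the term containing $\rho$, integrate by parts and use $|(x\phi_n\beta^2)_x|\le C(1+|\beta_x|)$. This gives
\[
\mathcal E'\ge c\int\zeta^2\beta_{xx}^2\,dx-C\int_{\operatorname{supp}\zeta}(1+Z_x^2)\,dx-C\rho\,(1+\mathcal E).
\]
Since $\mathcal E(T)=0$, Gronwall's lemma proves \eqref{energy}. Then \eqref{vol} and \eqref{betat} follow. By \eqref{betat}, the function $v$ inside the absolute value in \eqref{jump} satisfies $\|v\|_{L^2(I)}\le C\sqrt{t-s}$. It is bounded in $H^1(I)$, and $\|v\|_\infty^2\le C\|v\|_{L^2}\|v\|_{H^1}$ gives \eqref{jump}.
\end{proof}

\subsection{Proof of Proposition \ref{prop.contract}}

\textit{Step 1: passage to the limit.}
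An \emph{approximation} of $\mu$ is a sequence of densities $\rho_n$ as above with $\rho_n\,dt\to\mu$ weakly. Let $u_n,y_n,A_n,Z_n,\beta_n$ correspond to $(\rho_n,n)$. By Lemma \ref{lem.energy}, the functions $1/\beta_n-x\phi_n\int_t^T\rho_n$ are locally equicontinuous. The theorems of Arzel\`a--Ascoli and Helly give a subsequence along which $\beta_n(t,\cdot)\to\beta(t,\cdot)$ locally uniformly for every $t$. The limit satisfies \eqref{vol}.

Put $Z=(1-\beta)/x$ for $x\ne0$, and $Z(t,0)=0$. Then $Z_n(t,\cdot)\to Z(t,\cdot)$ locally uniformly away from $0$. By \eqref{bounds} and dominated convergence, $u_n(t,\cdot)$ converges in $C^1_{\rm loc}$ to a convex function $u(t,\cdot)$.

\medskip\noindent\textit{Step 2: a duality identity.}
Let $(\xi,\alpha)$ be incentive compatible, and work under $\PP^\alpha$. Let $h$ be one of the functions $h(x)=0$ and $h(x)=x^-$. Define $\Lambda^n$ by
\[
d\Lambda^n_t=-k\Lambda^n_t\,dt+b_t\,dB^\alpha_t,\qquad\Lambda_0^n=x,
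\]
where $b_t=\beta_n(t,\Lambda^n_t)+h(\Lambda^n_t)\Delta^n_t$ and $\Delta^n_t=\alpha_t-Z_n(t,\Lambda^n_t)$. The coefficients are locally Lipschitz and have linear growth uniformly in $n$. So all moments of $\sup_t|\Lambda^n_t|$ are bounded in $n$.

The process $e^{kt}\Lambda^n_t$ is a martingale. Multiplying \eqref{ic} by its terminal value and taking expectations gives
\[
\EE\int\Lambda^nU(\xi)\,d\mu=xJ_a+\EE\int_0^T\big(\tfrac12\Lambda^n\alpha^2+b\alpha\big)dt .
\]
It\^o's formula and \eqref{dual} give
\[
\EE\int_0^T\Psi_n(\Lambda^n)\rho_n\,dt=u_n(0,x)+\frac12\EE\int_0^T\big(b^2A_n-Z_n\big)dt .
\]
For $\alpha=Z+\Delta$ and $b=\beta+h\Delta$, the relations $\beta=1-xZ$ and $\beta A=Z$ imply
\[
\alpha-\tfrac12x\alpha^2-b\alpha+\tfrac12b^2A-\tfrac12Z=-\tfrac12\,\omega\,\Delta^2,\qquad\omega:=x+2h-Ah^2 .
\]
The functions $t\mapsto\EE\Psi(\Lambda^n_t)$ are bounded and equicontinuous, so $\EE\int\Psi(\Lambda^n)\,d\mu-\EE\int\Psi_n(\Lambda^n)\rho_n\,dt\to0$. Combining these facts,
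\begin{multline}\label{duality}
J_p+xJ_a=u(0,x)-\frac12\EE\int_0^T\omega_n(t,\Lambda^n_t)(\Delta_t^n)^2dt\\
-\EE\int\big[\Psi(\Lambda^n)-\Lambda^nU(\xi)+\xi\big]d\mu+o(1).
\end{multline}
The last integrand is nonnegative. For $h=x^-$ we have $\omega_n=x^++x^-/\beta_n\ge c|x|$. Hence $J_p+xJ_a\le u(0,x)$.

\medskip\noindent\textit{Step 3: attainment.}
Consider \eqref{multiplier} with the coefficients $(\beta,Z)$. Since $Z$ is bounded, Girsanov's theorem reduces it to \eqref{sde}, which gives weak existence and uniqueness in law. By the H\"older bound in \eqref{vol}, the difference of two solutions has no local time at $0$. Together with uniqueness in law, this implies pathwise uniqueness \cite[IX.3.2 and IX.3.4]{RY99}. So there is a unique strong solution $\Lambda$.

Put $\alpha=Z(\cdot,\Lambda)$ and $\xi=p(\Lambda)$, and define $\Lambda^n$ as in Step 2 with $h=0$. By \eqref{eqy}, with $Z_n$ evaluated at $(t,\Lambda^n_t)$,
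\[
\int_0^Te^{-kt}\Psi_n'(\Lambda^n_t)\rho_n\,dt=y_n(0,x)+\int_0^Te^{-kt}\big(\tfrac12Z_n^2\,dt+Z_n\,dB^\alpha_t\big).
\]
Lemma \ref{lem.sde}(ii) gives $\Lambda^n\to\Lambda$. Since $\Lambda$ spends no time at $0$, we also have $\Delta^n\to0$ in $L^2(dt\otimes\PP^\alpha)$. In the limit we obtain \eqref{ic} with $y=u_x(0,x)$, so the plan is incentive compatible. In \eqref{duality} we now have $\omega_n=x$, and both expectations tend to zero. Thus the plan attains $u(0,x)$, and $u(0,\cdot)=u^\mu$.

\medskip\noindent\textit{Step 4: uniqueness.}
Suppose that $(\xi,\alpha)$ attains $u^\mu(x)$, and take $h=x^-$. Then both expectations in \eqref{duality} tend to zero. As $\Delta^n$ is bounded, the moment bounds give $(\Lambda^n)^-\Delta^n\to0$ in $L^2$. By Lemma \ref{lem.sde}(ii), $\Lambda^n$ converges to the solution $\Lambda$ of \eqref{sde} with $\sigma=\beta$ and $B=B^\alpha$. The first expectation now yields $\alpha=Z(\cdot,\Lambda)$, so $\Lambda$ solves \eqref{multiplier}. The second yields $\xi=p(\Lambda)$. This proves (i).

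\medskip\noindent\textit{Step 5: dependence on the calendar.}
If $t\in(0,T)$ is not an atom of $\mu$, Steps 2 and 3 apply on $[t,T]$. They identify $u(t,\cdot)$ as the dual value of the restriction of $\mu$ to $[t,T]$. Thus $\beta^\mu(t,\cdot):=\beta(t,\cdot)$ depends only on this restriction. In particular, $\beta_n(t,\cdot)$ and $u_n(0,\cdot)$ converge along every approximation of $\mu$.

Now let $\mu_j\to\mu$, and let $t\in(0,T)$ be an atom of none of these measures. Choosing a sufficiently late term from an approximation of each $\mu_j$ produces an approximation of $\mu$. Therefore
\begin{equation}\label{stability}
u^{\mu_j}\to u^\mu\ \text{ in }C^1_{\rm loc},\qquad\beta^{\mu_j}(t,\cdot)\to\beta^\mu(t,\cdot)\ \text{ locally uniformly}.
\end{equation}

\medskip\noindent\textit{Step 6: the participation constraint.}
Let $\Lambda^n$ solve \eqref{sde} with $\sigma=\beta_n$. The Feynman--Kac formula for \eqref{eqZ} gives
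\begin{equation}\label{Zlower}
Z_n(0,x)\ge c\int_0^T\EE\big[\beta_n(t,\Lambda_t^n)^2\phi_n(\Lambda^n_t)\big]\rho_n(t)\,dt .
\end{equation}
By Lemma \ref{lem.sde}(i), $A_n(0,\cdot)\ge Z_n(0,\cdot)\ge c$ on each compact subset of $(0,\infty)$, for large $n$. So $u^\mu$ is strictly convex on $[0,\infty)$. Constant contracts give $u^\mu(x)\ge m\Psi(e^{-kT}x)$, while $u^\mu(0)\le C$. Hence $u^\mu(x)-xR$ has a unique minimizer $x_\mu\ge0$, and $x_\mu\le\bar x$ for a constant $\bar x$.

We have $(u^\mu)'(x_\mu)\ge R$, with equality if $x_\mu>0$. The plan started at $x_\mu$ is therefore feasible and has $J_p=u^\mu(x_\mu)-x_\mu R$. Any feasible plan has $J_p\le u^\mu(x_\mu)-x_\mu R$, with equality only if it attains $u^\mu(x_\mu)$. This proves (ii). Part (iii) follows from \eqref{stability}, the uniqueness of $x_\mu$ and Lemma \ref{lem.sde}(ii). \qed

\subsection{Proof of Proposition \ref{prop.derivative}}

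Let $u^0,u^1$ solve \eqref{dual} with densities $\rho^0,\rho^1$ and the same $n$. Since $Z^1-Z^0=\beta^0\beta^1(A^1-A^0)$, the difference $v=u^1-u^0$ solves the linear equation
\[
v_t-kxv_x+\tfrac12\beta^0\beta^1v_{xx}+(\rho^1-\rho^0)\Psi_n=0,\qquad v(T,\cdot)=0 .
\]
Let $G^x_{\mu,\nu}(t):=\EE\Psi(\Lambda_t)$, where $\Lambda$ solves \eqref{sde} with $\sigma=\sqrt{\beta^\mu\beta^\nu}$. The Feynman--Kac formula along approximations of $\mu$ and $\nu$, with Lemma \ref{lem.sde}(ii), gives
\begin{equation}\label{secant}
u^\nu(x)-u^\mu(x)=\int G^x_{\mu,\nu}\,d(\nu-\mu).
\end{equation}
By Proposition \ref{prop.contract}(ii),
\begin{equation}\label{sandwich}
(u^\nu-u^\mu)(x_\nu)\le V(\nu)-V(\mu)\le(u^\nu-u^\mu)(x_\mu).
\end{equation}
Hence, for some $x$ between $x_\mu$ and $x_\nu$,
\begin{equation}\label{secantV}
V(\nu)-V(\mu)=\int G^x_{\mu,\nu}\,d(\nu-\mu).
\end{equation}
It\^o's formula for $\Psi_n(\Lambda)$, with $n\to\infty$, shows that $G^x_{\mu,\nu}$ is Lipschitz and
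\begin{equation}\label{Gprime}
(G^x_{\mu,\nu})'(t)=\EE\Big[\tfrac12(\beta^\mu\beta^\nu)(t,\Lambda_t)\phi(\Lambda_t)-k\Lambda_t\Psi'(\Lambda_t)\Big]\quad\text{for a.e. }t.
\end{equation}
Note that $G_\mu=G_{\mu,\mu}^{x_\mu}$. If $d(\mu,\nu)\to0$, then $\nu\to\mu$ weakly and $x\to x_\mu$. Since $\phi$ is continuous away from $0$, \eqref{stability} and Lemma \ref{lem.sde}(ii) give $(G^x_{\mu,\nu})'\to G_\mu'$ in $L^1(0,T)$. The measures have equal mass, so integration by parts gives
\[
\Big|\int(G^x_{\mu,\nu}-G_\mu)\,d(\nu-\mu)\Big|\le d(\mu,\nu)\,\big\|(G^x_{\mu,\nu})'-G'_\mu\big\|_{L^1}=o\big(d(\mu,\nu)\big).
\]
With \eqref{secantV}, this proves the proposition. \qed

\subsection{Proof of Proposition \ref{prop.key}}

We first take smooth data $(\rho,n)$. Let $\Lambda$ solve \eqref{sde} with $\sigma=\beta$ and $x\in[0,\bar x]$, and put $G(t)=\EE\Psi_n(\Lambda_t)$. Then
\[
G'=\tfrac12\Gamma-k\,\EE[\Lambda_t\Psi_n'(\Lambda_t)],\qquad\Gamma(t):=\EE\big[\beta(t,\Lambda_t)^2\phi_n(\Lambda_t)\big].
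\]
The second term is Lipschitz in $t$, uniformly in the data, because $(x\Psi_n')''=2\phi_n+x\phi_n'$ has uniform polynomial growth. We need a lower bound for $\Gamma'$. The derivatives of $\phi_n$ need not be bounded near $0$, so there we differentiate the law of $\Lambda$ instead.

\medskip\noindent\textit{Step 1: estimates on the density.}
The coefficients are smooth and nondegenerate, so $\Lambda_t$ has a smooth density $f(t,\cdot)$ for $t>0$. With $g=\beta^2f$, the distribution function $\Phi$ and the density satisfy
\[
\Phi_t=\tfrac12g_x+kxf,\qquad f_t=\tfrac12g_{xx}+k(xf)_x .
\]
Multiply the first equation by $\zeta(x)^2\Phi$, for a cutoff $\zeta$. As $0\le\Phi\le1$ and $\int f\,dx=1$,
\[
\frac d{dt}\int\zeta^2\Phi^2\,dx\le-\int\zeta^2\beta^2f^2\,dx+C .
\]
So $f$ is bounded in $L^2((0,T)\times I)$ for every $I$.

Next let $\zeta(t,x)$ be a cutoff supported in $(0,T]\times I$. Multiplying the second equation by $\zeta^2f$ gives
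\[
\frac d{dt}\int\zeta^2f^2\,dx+c\int\zeta^2f_x^2\,dx\le C\|\beta_x\|_{L^\infty(I)}^2\int\zeta^2f^2\,dx+C\int_If^2\,dx .
\]
By \eqref{energy}, $\int_0^T\|\beta_x\|^2_{L^\infty(I)}dt\le C$. Gronwall's lemma and $g_x=\beta^2f_x+2\beta\beta_xf$ now give, for all $\delta$ and $I$,
\begin{equation}\label{density}
\sup_{t\ge\delta}\int_If^2\,dx+\int_\delta^T\!\!\int_I\big(f_x^2+g_x^2\big)\,dx\,dt\le C .
\end{equation}
Along an approximation of $\mu$, this also shows that for $\sigma=\beta^\mu$ the law of $\Lambda_t$ has no atoms at any $t>0$.

By \eqref{betat},
\begin{equation}\label{eqg}
g_t=\tfrac12\beta^2g_{xx}+k\beta^2(xf)_x+2(S/\beta)g+2\rho x\phi_n\beta g .
\end{equation}
Hence $v=\zeta g$ satisfies
\[
v_t=\tfrac12\beta^2v_{xx}+S_1+2(S/\beta)v+2\rho x\phi_n\beta v,
\]
where $S_1$ is bounded in $L^2$ by \eqref{density}. Multiply by $-v_{xx}$ and integrate by parts in the last term. The function $x\phi_n\beta$ is bounded in $H^1(I)$, and $\|v\|_\infty\le C\|v_x\|$, with $\|\cdot\|$ the norm of $L^2(I)$. Therefore
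\[
\frac d{dt}\|v_x\|^2+c\|v_{xx}\|^2\le C\|S_1\|^2+C\big(\|S\|^2+\rho\big)\|v_x\|^2 .
\]
By Gronwall's lemma, $g$ is bounded and $g_{xx}$ is bounded in $L^2$ on each set $[\delta,T]\times I$. Returning to \eqref{eqg},
\begin{equation}\label{gt}
g_t=2\rho x\phi_n\beta g+S_2,\qquad\|S_2\|_{L^2([\delta,T]\times I)}\le C .
\end{equation}

\medskip\noindent\textit{Step 2: bounded values of $\Lambda$.}
Take $a$ from Lemma \ref{lem.sde}(i), let $n\ge2/a$, and put $\psi(x)=\chi(ax)^2\phi(x)$. Split $\Gamma=\Gamma_1+\Gamma_2$, where
\[
\Gamma_1=\int(\phi_n-\psi)g\,dx,\qquad\Gamma_2=\EE\big[\psi(\Lambda_t)\beta(t,\Lambda_t)^2\big].
\]
The function $\phi_n-\psi$ is nonnegative, bounded, supported in $I=[0,2/a]$, and equal to $\phi$ on $[a,1/a]$. By \eqref{gt}, for $t\ge\delta$,
\[
\Gamma_1'\ge2\rho\int_a^{1/a}x\phi^2\beta^3f\,dx-C\|S_2(t,\cdot)\|\ge2\kappa\rho-C\|S_2(t,\cdot)\|,
\]
where $\kappa>0$ does not depend on the data.

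\medskip\noindent\textit{Step 3: large values of $\Lambda$.}
On the support of $\psi$ we have $x\ge1$ and $0<\beta\le1$. Put $D=\beta\beta_x$. Since $Z_x=-(\beta_x+Z)/x$, equation \eqref{eqbeta} gives $\beta\cL\beta\ge-k-|D|$ there. Consequently,
\begin{align*}
\cL(\psi\beta^2)&=\beta^2\cL\psi+\psi\,(2\beta\cL\beta+D^2)+2\beta^2\psi'D\\
&\ge\psi D^2-2(\psi+|\psi'|)|D|-C(1+x)^{r+1}\ \ge\ -C(1+x)^{r+1}.
\end{align*}
The last inequality uses $(\psi')^2\le C\phi\psi$. By It\^o's formula, localization and dominated convergence, $\Gamma_2(t)-\Gamma_2(s)\ge-C(t-s)$ for $s<t$.

\medskip
We have shown that $G''\ge\kappa\rho-\ell$ on $(\delta,T)$, with $\ell=C(1+\|S_2(t,\cdot)\|)$ bounded in $L^2(\delta,T)$. Apply this along an approximation of $\mu$, with $x=x_\mu$. The functions $G$ converge uniformly to $G_\mu$, and a subsequence of the functions $\ell$ converges weakly in $L^2$. The inequality passes to the limit. \qed

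\subsection{Proof of Theorem \ref{thm.main}}

Existence follows from the compactness of $\cM$ and the continuity of $V$. Let $\mu$ be optimal and $G=G_\mu$. Proposition \ref{prop.derivative} with $\nu=(1-\varepsilon)\mu+\varepsilon m\delta_t$ gives $mG(t)\le\int G\,d\mu$ for every $t$. Hence $G$ equals its maximum on the support of $\mu$.

Fix $\delta>0$. By Proposition \ref{prop.key}, $G$ is the sum of a convex function and a $C^1$ function on $(\delta,T)$. It thus has one-sided derivatives, with $G'(t-)\le G'(t+)$. At a maximum point both must vanish. If $s\le t$ are points of the support in $(\delta,T)$, then
\[
\kappa\,\mu([s,t])\le G'(t+)-G'(s-)+\int_s^t\ell=\int_s^t\ell .
\]
The same inequality follows for any compact interval in $(\delta,T)$, by passing to the first and last points of the support that it contains. Therefore $\mu\le\kappa^{-1}\ell\,dt$ on $(\delta,T)$. Finally, for the utility \eqref{power} we have $G(t)=(\gamma-1)\EE^\alpha[\xi_t]$. \qed

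\subsection{Proof of Theorem \ref{thm.phases}}

\textit{Part (i).}
If $x_\mu=0$, then $G_\mu(0)=0$, whereas $G_\mu(T)>0$ by Lemma \ref{lem.sde}(i). By Theorem \ref{thm.main}, the support of $\mu$ avoids a neighborhood of $0$.

For the terminal bonus we use a conservation law. For smooth data, \eqref{eqy} gives $\cL(xy)=\frac12(1+\beta)Z-\rho x\Psi_n'$. Together with \eqref{eqZ},
\[
\cL\big(\tfrac12Z-kxy\big)=-\rho\,\big(\tfrac12\beta^2\phi_n-kx\Psi_n'\big).
\]
Let $\Lambda^n$ solve \eqref{sde} with $\sigma=\beta_n$ and $x=0$, and put $G_n(t)=\EE\Psi_n(\Lambda_t^n)$. Since $Z_n$ and $y_n$ vanish at $T$, It\^o's formula yields
\[
\tfrac12Z_n(0,0)=\int_0^TG_n'\,\rho_n\,dt .
\]
Suppose that $m_T=0$. Then $\mu=\rho\,dt$, and we may choose $\rho_n\to\rho$ in $L^1$. The $G_n$ are uniformly Lipschitz and converge to $G_\mu$. So the right side tends to $\int G_\mu'\rho\,dt$, which is zero because $G_\mu'=0$ on the part of the support in $(0,T)$. But the left side stays away from zero, by \eqref{Zlower} and Lemma \ref{lem.sde}(i). Hence $m_T>0$.

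Let $\mathcal O$ be the compact set of optimal calendars for $R=0$. For $\mu\in\mathcal O$, the optimal contract pays a positive terminal bonus with positive probability. Zero effort then gives positive utility, so $(u^\mu)'(0)>0$. By \eqref{stability}, $R_0:=\min_{\mu\in\mathcal O}(u^\mu)'(0)>0$. Raising $R$ from $0$ to a value at most $R_0$ leaves $V$ and $x_\mu=0$ unchanged on $\mathcal O$, and does not increase $V$ elsewhere. The set of optimal calendars is therefore still $\mathcal O$.

\medskip\noindent\textit{Part (ii).}
Our constants are uniform for $k\in[0,1]$. Let $G=G^x_{\mu,\nu}$ with $x\in[0,\bar x]$. By \eqref{Gprime} and Lemma \ref{lem.sde}(i), $G'\ge-Ck$ on $[0,T]$ and $G'\ge c-Ck$ on $[T/2,T]$. For small $k$ it follows that $G(t)<G(T)$ for all $t<T$. Taking $\nu=m\delta_T$ in \eqref{secantV} gives $V(m\delta_T)>V(\mu)$ for every other calendar $\mu$.

\medskip\noindent\textit{Part (iii).}
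Let $v_1$ be the value for horizon $1$, calendar $\delta_1$ and zero reservation utility. The unique optimal plan is not the null plan, so $v_1>0$. Repeat this plan on the increments of $W$ over $[i-1,i]$, for $1\le i\le\lfloor T\rfloor-1$. Put the remaining mass, which lies in $[1,2)$, at time $0$ with $\xi_0=U^{-1}(R)$. Adding the discounted identities \eqref{ic} shows that the resulting plan is incentive compatible and has $J_a\ge R$. Hence
\begin{equation}\label{linear}
V^*\ge(T-2)v_1-2U^{-1}(R).
\end{equation}

Now take any incentive compatible plan on any calendar $\mu$. Comparing $\alpha$ with $\alpha\mathbf 1_{[0,t]}$ gives
\[
\frac12\EE^\alpha\int_t^Te^{-ks}\alpha_s^2\,ds\le\EE^\alpha\int_{(t,T]}e^{-ks}U(\xi_s)\,\mu(ds),\qquad0\le t\le T .
\]
For $M,\varepsilon>0$, let $\lambda(t)=\min\{M,\varepsilon e^{k(T-t)}\}$. Integrate the last inequality against the nonnegative measure $\lambda(0)\delta_0+d(e^{kt}\lambda(t))$. We get $\frac12\EE^\alpha\int\lambda\alpha^2dt\le\EE^\alpha\int_{(0,T]}\lambda U(\xi)\,d\mu$, and so
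\[
V(\mu)\le\int_0^T\frac{dt}{2\lambda}+\int_{(0,T]}\Psi(\lambda)\,d\mu\le\frac T{2M}+\frac1{2k\varepsilon}+\Psi(M)\,\mu((0,T))+\Psi(\varepsilon)T .
\]
Choose $M$ and $\varepsilon$ with $1/(2M)+\Psi(\varepsilon)\le v_1/2$, and compare with \eqref{linear}.

\medskip\noindent\textit{Part (iv).}
Put $x^*=\sqrt{(q-1)/(2k)}$, so that $R^*=m\Psi'(x^*)$. Let $\mu=m\delta_0$. Contracts on $\mu$ are deterministic and induce no effort. Thus $u^\mu=m\Psi$, $\beta^\mu=1$ for $t\in(0,T)$, and $m\Psi'(x_\mu)=R$.

For $\nu\in\cM$, the function $G^{x_\mu}_{\mu,\nu}$ is a positive multiple of $F(t)=\EE(\Lambda_t^+)^q$. By \eqref{Gprime},
\begin{equation}\label{Fprime}
F'=kq\Big((x^*)^2\,\EE\big[\beta^\nu(t,\Lambda_t)\Lambda_t^{q-2}\mathbf 1_{\Lambda_t>0}\big]-F\Big).
\end{equation}
For $x>0$ we have $\beta^\nu\le1$ and $(x^*)^2x^{q-2}\le\frac2q(x^*)^q+(1-\frac2q)x^q$. Moreover $\PP(\Lambda_t>0)<1$ for $t>0$, since a locally nondegenerate diffusion has full support \cite[Section I.8]{Bas98}. Hence, almost everywhere,
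\[
F'\le2k\big((x^*)^q\,\PP(\Lambda_t>0)-F\big)<2k\big((x^*)^q-F\big).
\]
If $R\ge R^*$, then $F(0)\ge(x^*)^q$, and so $F(t)<F(0)$ for all $t>0$. By \eqref{secant} and \eqref{sandwich}, $V(\nu)<V(\mu)$ for every $\nu\ne\mu$.

If $R<R^*$, take $\nu=\mu$. When $0<x_\mu<x^*$, \eqref{Fprime} gives $F'(0+)>0$. When $x_\mu=0$, we have $F(0)=0<F(T)$. In both cases $0$ is not a maximum point of $G_\mu$, so $\mu$ is not optimal.

Finally, let $R\uparrow R^*$ and let $\mu_R$ be optimal for $R$. By Proposition \ref{prop.contract}(iii) and uniqueness at $R^*$, we have $\mu_R\to m\delta_0$. Moreover, $G_{\mu_R}$ converges uniformly to a function whose only maximum point is $0$. By Theorem \ref{thm.main}, $\mu_R$ is eventually carried by $[0,\varepsilon]$. Since $\mu_R\ne m\delta_0$, its absolutely continuous part is nonzero. \qed

\subsection{Proof of Theorem \ref{thm.dates}}

Put $w=m/N$, and let $t\in(0,T)$ be a date of multiplicity $j\ge1$. Estimate \eqref{jump} passes to the limit at times that are not atoms. Hence $1/\beta^\mu(s,\cdot)$ converges locally uniformly to a function $\theta$ as $s\downarrow t$, and to $\theta+jwx\phi$ as $s\uparrow t$. For $0\le i,i'\le j$ define
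\[
Q(i,i'):=\EE^\alpha\Big[\Big(\frac{\phi}{2(\theta+iwx\phi)(\theta+i'wx\phi)}-kx\Psi'\Big)(\Lambda_t)\Big].
\]
By Lemma \ref{lem.sde}(i), $Q$ is strictly decreasing in each argument. If $t\ge\delta$, each unit step lowers it by at least $cw$.

Let $\nu$ be obtained from $\mu$ by moving one payment from $t$ to $t+h$, with $h>0$ small. Then $\beta^\nu=\beta^\mu$ after $t+h$. By \eqref{jump}, on $(t,t+h)$ we have
\[
1/\beta^\mu=\theta+o(1),\qquad1/\beta^\nu=\theta+wx\phi+o(1),
\]
locally uniformly in $x$ as $h\to0$. By \eqref{stability} and Lemma \ref{lem.sde}(ii), the process defining $G^x_{\mu,\nu}$ in \eqref{secantV} converges to $\Lambda$. Also $\PP^\alpha(\Lambda_t=0)=0$, as noted after \eqref{density}. So \eqref{secantV} and \eqref{Gprime} give
\[
V(\nu)-V(\mu)=wh\,\big(Q(0,1)+o(1)\big).
\]
In the same way, moving one payment to $t-h$ changes the value by $-wh\,(Q(j-1,j)+o(1))$. Optimality gives $Q(0,1)\le0\le Q(j-1,j)$. Hence $j=1$ and $Q(0,1)=0$, which is the stated equation.

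For a date $t\in(\delta,T)$, \eqref{Gprime} now gives $G_\mu'(t+)=Q(0,0)\ge cw$ and $G_\mu'(t-)=Q(1,1)\le-cw$. For consecutive dates in $(\delta,T)$, Proposition \ref{prop.key} yields
\[
2cw\le G_\mu'(T_i+)-G_\mu'(T_{i+1}-)\le\int_{T_i}^{T_{i+1}}\ell .
\]
By the Cauchy--Schwarz inequality, $4c^2w^2/(T_{i+1}-T_i)\le\int_{T_i}^{T_{i+1}}\ell^2$. Summing over $i$ concludes the proof. \qed

\subsection{Proof of Theorem \ref{thm.frequency}}

(i) Let $\mu$ be optimal. Put $T_i=\inf\{t:\mu([0,t])\ge im/N\}$ and $\nu=\frac mN\sum_i\delta_{T_i}$, so that $d(\mu,\nu)\le m/N$. The dates $T_i$ lie in the support of $\mu$, so $\int G_\mu\,d(\nu-\mu)=0$ by Theorem \ref{thm.main}. Proposition \ref{prop.derivative} gives $V(\nu)=V^*-o(1/N)$. The claim on limit points follows from the continuity of $V$.

(ii) We have $d(\bar\mu,\bar\mu_N)\le m/N$. Write $\{\cdot\}$ for the fractional part. The functions $\{Nt/T\}$ converge weakly to $1/2$, so integration by parts gives
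\[
\int G_{\bar\mu}\,d(\bar\mu_N-\bar\mu)=\frac mN\int_0^TG'_{\bar\mu}(t)\Big\{\frac{Nt}T\Big\}dt=\frac m{2N}\big(G_{\bar\mu}(T)-G_{\bar\mu}(0)\big)+o(1/N).
\]
Proposition \ref{prop.derivative} gives the expansion. If $R=0$, then $G_{\bar\mu}(0)=0<G_{\bar\mu}(T)$. Hence $V(\bar\mu)<V(\bar\mu_{2N})<V(\bar\mu_N)$ for large $N$. In particular $V(\bar\mu)<V^*$, and so $V(\bar\mu_N)<V^*$ for large $N$. \qed

\end{document}
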